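# The Sparsity Threshold of Distributed Sequential ℓ₁-Regularized Learning, and How Far Forward–Backward Splitting Misses It

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many nonzero weights are needed for sequential $\ell_1$-regularized learning over a network of $K$ agents. The losses are arbitrary convex $A$-Lipschitz functions, the penalty is $\lambda\|w\|_1$ with $\lambda\le A$, the weights lie in a Euclidean ball, and the dimension is at least $\kappa=(A/\lambda)^2$. Sublinear regret is possible if and only if $\lceil\kappa\rceil-1$ nonzero weights are allowed. For every smaller budget, we find the exact limiting regret per round. We then construct deterministic algorithms in which every stored and transmitted vector also meets this threshold. For $\lambda\le A/2$, the version that uses a spanning tree attains the minimax regret of unrestricted algorithms, up to an absolute constant, on every connected graph. A gossip version has $O(\sqrt T)$ regret that is also independent of the dimension. Distributed forward–backward splitting misses the threshold. In high dimension, for $\kappa>4$ and any nonincreasing learning rates, it can keep $\frac{\kappa-4}{2}\ln T$ weights active on every network, and $\frac{\kappa-4}{4}(K-1)$ at the hub of a star. For constant learning rates, the coefficients $1/2$ and $1/4$ are asymptotically sharp.**

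***Index Terms*— Distributed systems, extreme learning machine (ELM), forward–backward splitting, lower bounds, sequential learning, sparsity.**

## I. Introduction

### A. Preliminaries

Vanli, Sayin, Delibalta, and Kozat [1] train the output layer of an ELM with $N$ hidden nodes over a multiagent network. Their distributed sequential splitting ELM (DSS-ELM) uses a proximal step so that the iterates can land on the kinks of the regularizer. For the $\ell_1$ penalty, this means that weights become exactly zero. The weight vector is at once the agent's model, its memory, and its message, so each zero saves all three resources.

The guarantees in [1] concern regret only. We ask how many zeros the method delivers, and how many any method can deliver without losing regret.

### B. Prior Art and Comparison

Forward–backward splitting [2] and truncated gradient [3] were designed to produce sparse iterates, but their regret analyses do not bound the support. Regularized dual averaging [4] thresholds the average gradient instead. A simple count shows that its iterates have fewer than $\kappa$ nonzero entries. However, it stores a dense gradient sum, and its distributed versions [5], [6] transmit that sum. McMahan [7] relates the two approaches, and Yuan *et al.* [6] point out that averaging sparse weights destroys sparsity. Our Theorem 3 quantifies this effect.

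Support identification [8] and sketched dual averaging [9] have been analyzed under statistical assumptions. In the sparsification bounds of [10] and [11], the support grows with the required accuracy. Our budget holds for all data sequences and does not grow with the horizon.

With dense messages and a symmetric gossip matrix of spectral gap $\alpha$, Wan *et al.* [12] obtain the nearly optimal regret $O(K\alpha^{-1/4}\sqrt{T\log K})$. The graph then has radius $\rho=O(\alpha^{-1/2}\log K)$ by the Chebyshev argument of [13]. Our bound $O(K\sqrt{\rho T})$ is therefore no larger, although it needs a spanning tree. For compressed messages, the bounds in [14] and [15] (see also [16]) grow polynomially with the inverse compression ratio, which is $N/s$ for $s$-sparse messages. Those works treat general losses. We show that the $\ell_1$ penalty removes the dependence on $N$ entirely.

Our compression step is the Misra–Gries reduction for frequent items [17], in the mergeable form of [18]. The new observation is that its error can be paid out of the accumulated regularizer without changing the learner's potential. The logarithm in Theorem 3 parallels the one in the space bound of lossy counting [19]. We also borrow local dual steps from [6], interleaved copies from [20], and the delay argument for lower bounds from [12] and [20].

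### C. Contributions

1) For every sparsity budget, we find the exact linear term of the minimax regret. For $\lambda\le A/2$, we find the whole regret up to an absolute constant on every connected graph.
2) We attain the threshold with sparse states and messages, using either a tree or gossip.
3) We give asymptotically sharp examples on which the DSS-ELM exceeds the threshold by factors of order $K$ and $\ln T$.

### D. Organization of This Paper

Section II states the problem. Section III presents the algorithms and results, and Section IV proves them. Section V constructs the two examples, and Section VI concludes.

## II. Problem Description

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|q\|_{(m)}$ for the sum of the $m$ largest magnitudes of the entries of $q$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Soft thresholding acts entrywise by $S_\delta(q)=\operatorname{sign}(q)[|q|-\delta]_+$.

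### B. System Overview

There are $K\ge2$ agents. In round $t$, agent $k$ chooses output weights $w_{t,k}\in\mathcal W\subset\mathbb R^N$ and observes a loss function $f_{t,k}$. It then exchanges messages with its neighbors, which can use them from round $t+1$ on. The global cost and the regret of agent $k$ are

$$F_t(w)=\sum_{j=1}^K\big[f_{t,j}(w)+\lambda\|w\|_1\big],\qquad R_k(T)=\sum_{t=1}^TF_t(w_{t,k})-\min_{u\in\mathcal W}\sum_{t=1}^TF_t(u).$$

Let $R^*_s(T)$ be the infimum of $\sup\max_k\mathbb E R_k(T)$ over all algorithms, possibly randomized, whose weights are always $s$-sparse. The supremum is over loss sequences fixed in advance. This definition does not restrict memory or message size. As in [1, Th. 1], the losses are general convex functions, and no activation function is fixed.

### C. Forward–Backward Splitting Method

Given a communication matrix $C$ and subgradients $g_{t,k}\in\partial f_{t,k}(w_{t,k})$, the DSS-ELM with the $\ell_1$ penalty is

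$$w_{t+1,k}=S_{\mu_t\lambda}\Big(\sum_jC_{jk}w_{t,j}-\mu_tg_{t,k}\Big),\qquad w_{1,k}=0.\tag{1}$$

We analyze it as printed in [1], without a projection.

## III. Distributed Learning With Sparse Summaries

We make the following assumptions.

1) $\mathcal W$ is the ball of radius $D$ centered at the origin.
2) Each $f_{t,k}$ is convex and $A$-Lipschitz on $\mathbb R^N$.
3) $0<\lambda\le A$ and $N\ge\kappa\triangleq(A/\lambda)^2$.
4) In Theorem 1, the network is a connected undirected graph of radius $\rho$. In Theorems 2 and 3, it is given by a doubly stochastic matrix $C$ with second singular value $\sigma<1$, and $\alpha\triangleq1-\sigma$.

Here $A$ bounds only the data loss. The corresponding constant in [1] also bounds the subgradients of the penalty, and so is at least $\lambda\sqrt N$.

Put $s_*\triangleq\lceil\kappa\rceil-1$, so that

$$\lambda\sqrt{s_*}<A\le\lambda\sqrt{s_*+1}.\tag{2}$$

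A *summary* is a pair $x=(q,b)\in\mathbb R^N\times[0,\infty)$, which represents the function

$$\ell_x(u)=\langle q,u\rangle+b\|u\|_1.$$

The summary of one observation is $\xi_{t,k}=(g_{t,k},\lambda)$. We use two maps:

$$P_\mu(q,b)=\Pi_{\mathcal W}\big(-\mu S_b(q)\big),\qquad Q(q,b)=\big(S_\delta(q),\,b-\delta\big).$$

Here $\Pi_{\mathcal W}$ is the Euclidean projection, and $\delta$ is the $(s_*+1)$th largest magnitude in $q$.

Recursion (1) applies a shrinkage of $\lambda$ to its state in every round, whether or not it is needed. The map $Q$ shrinks only enough to restore sparsity and saves the remainder in $b$. Lemma 1 shows that these savings never run out.

**Algorithm 1 (gossip).** Start from $x_{1,k}=(0,0)$. In round $t$, agent $k$ plays $w_{t,k}=P_{\mu_t}(x_{t,k})$ and sets

$$x_{t+1,k}=Q\Big(\sum_jC_{jk}x_{t,j}+\xi_{t,k}\Big).$$

**Algorithm 2 (tree).** Fix a spanning tree of depth $\rho$ and divide time into blocks of $B=2\rho$ rounds. One copy of the following procedure plays in the odd blocks, and another in the even blocks. When a copy begins its $i$th block, all agents hold the same summary $x_i$, where $x_1=(0,0)$.

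1) Every agent plays $P_{\mu_i}(x_i)$ throughout the block, with $\mu_i=D/(3AB\sqrt i)$.
2) Agent $k$ starts from $y_k=x_i$ and sets $y_k\leftarrow Q(y_k+\xi_{t,k})$ after each round.
3) During the next $\rho$ rounds, summaries move up the tree, one level per round. Each agent averages its own summary, with weight one, and its children's messages, weighted by subtree size. It applies $Q$ and forwards the result.
4) The root's result is $x_{i+1}$. It is broadcast during the following $\rho$ rounds.

In both algorithms, every vector that is transmitted or kept between rounds is $s_*$-sparse. Each agent keeps at most three such vectors.

For $s\le s_*$, define

$$\psi_s\triangleq\max_{j=1,2,\ldots}\sqrt{\frac{j}{s+j}}\,\Big[\sqrt{A^2-s\lambda^2}-\lambda\sqrt j\Big]_+,\tag{3}$$

and put $\psi_s=0$ for $s>s_*$. Then $\psi_s=0$ exactly when $s\ge s_*$.

*Theorem 1:* Under Assumptions 1–4, Algorithm 2 satisfies $R_k(T)\le10KAD\sqrt{\rho T}$ for all $k$ and $T$. Moreover, for all $s\ge0$ and $T\ge\rho$,

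$$\max\Big\{KDT\psi_s,\ \tfrac1{12}K(A-\lambda)D\sqrt{\rho T}\Big\}\le R^*_s(T)\le KDT\psi_s+10KAD\sqrt{\rho T}.\tag{4}$$

In particular, $R_s^*(T)/T\to KD\psi_s$.

The upper bound in (4) uses $s_*$-sparse summaries. A smaller budget can be imposed on the summaries too, at the cost of a constant factor.

*Corollary 1:* Let $s<s_*$, and run Algorithm 2 with $A/\sqrt{s+1}$ in place of $\lambda$. Then all its vectors are $s$-sparse, and its regret bound for the original problem increases by

$$KDT\big(A-\lambda\sqrt{s+1}\big)\le5KDT\psi_s.$$

Hence, for $\lambda\le A/2$, $T\ge\rho$, and every $s\ge0$, the minimax regret is

$$\Theta\Big(KAD\Big(\sqrt{\rho T}+T\big[1-\sqrt{(s+1)/\kappa}\,\big]_+\Big)\Big),$$

whether the budget applies only to the weights or also to the stored and transmitted vectors.

*Corollary 2:* Restrict the subgradients to a closed convex set $\mathcal G\subseteq\{\|g\|\le A\}$ that is invariant under permutations and sign changes. Let $m$ be the least positive integer with $\|g\|_{(m)}\le m\lambda$ on $\mathcal G$. Algorithm 2 with $m-1$ in place of $s_*$ keeps its regret bound. With any smaller budget, a single linear loss forces linear regret. For the $\ell_p$ ball of radius $A$ with $1\le p\le2$, the threshold is thus $\lceil(A/\lambda)^p\rceil-1$.

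The next result uses only the gossip model of [1].

*Theorem 2:* Under Assumptions 1–4, Algorithm 1 with $\mu_t=D\sqrt{\alpha/t}/(6A)$ satisfies, for all $T$,

$$\frac1K\sum_kR_k(T)\le6KAD\sqrt{T/\alpha}.$$

If $T$ is known, a variant that gossips one more $s_*$-sparse vector plays $s_*$-sparse weights and guarantees, at every agent,

$$R_k(T)\le23KAD\sqrt{LT},\qquad L\triangleq\lceil\alpha^{-1}\ln K\rceil.$$

We finally turn to the DSS-ELM. Let $n_{t,k}$ be the number of nonzero entries of $w_{t+1,k}$ in (1), and let $H_t\triangleq\sum_{i=1}^t1/(2i-1)\le1+\frac12\ln t$.

*Theorem 3:* Let Assumptions 2–4 hold, and let $\kappa>4$.

1) For all positive learning rates, all losses, and all $k$,
$$\frac{\sum_{t\le T}\mu_tn_{t,k}}{\sum_{t\le T}\mu_t}\le\frac\kappa4\big(\sqrt K+1\big)^2.\tag{5}$$
Conversely, if $N\ge K\kappa/4$, there are a symmetric $C$ on a star and time-invariant linear losses for which the hub has $n_{t,1}\ge\frac{\kappa-4}4(K-1)$ for all $t\ge t_0(K,\kappa)$.

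2) For a constant learning rate, all losses, all $k$, and every integer $r\ge1$,
$$n_{T,k}\le\kappa\Big(\sqrt{(1+K\sigma^{2r})H_T}+\sqrt{KH_r}\Big)^2.\tag{6}$$
Conversely, if $N\ge1+\frac\kappa2\ln T$, there are linear losses for which $n_{T,k}\ge\frac{\kappa-4}2\ln T$ for every $C$ and every $k$.

Both examples work for every positive nonincreasing sequence of learning rates.

On a fixed network, taking $r=\lceil\ln T\rceil$ turns (6) into $(\kappa/2+o(1))\ln T$.

## IV. Proofs

We rely on two lemmas, proved in Sections IV-E and IV-F. With $m=s_*+1$, define

$$\mathcal K=\{(q,b):\|q\|_{(m)}\le mb\},\qquad V_\mu(x)=\min_{u\in\mathcal W}\Big\{\ell_x(u)+\frac{\|u\|^2}{2\mu}\Big\},$$

and the seminorm $|(q,b)|=\|q\|+\sqrt{s_*}\,|b|$. The set $\mathcal K$ is a convex cone. The potential $V_\mu(x)$ is concave in $x$ and nonincreasing in $\mu$, and it vanishes at $x=0$.

*Lemma 1:* For $x,x'\in\mathcal K$, the following hold.

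- (a) $Q(x)\in\mathcal K$, its vector part is $s_*$-sparse, and $\ell_{Q(x)}\le\ell_x$ pointwise.
- (b) $P_\mu(x)$ is $s_*$-sparse and attains the minimum in $V_\mu(x)$. Also, $V_\mu(Q(x))=V_\mu(x)$ and $P_\mu(Q(x))=P_\mu(x)$.
- (c) $\|P_\mu(x)-P_\mu(x')\|\le\mu|x-x'|$.

*Lemma 2:* For $s\le s_*$, there is an explicit map $\Gamma_s:\mathcal W\to\mathcal W$ with $s$-sparse values such that

$$A\|\Gamma_s(w)-w\|+\lambda\|\Gamma_s(w)\|_1\le\lambda\|w\|_1+\psi_s\|w\|.$$

Consequently, $F_t(\Gamma_s(w))\le F_t(w)+KD\psi_s$ for every $t$.

By (2), $\|g_{t,k}\|_{(m)}\le A\sqrt m\le m\lambda$, so $\xi_{t,k}\in\mathcal K$. Lemma 1(a) then shows that all summaries in both algorithms lie in $\mathcal K$. Also, $|\xi_{t,k}|\le2A$.

If $w$ is $s_*$-sparse and $w'$ is arbitrary, restricting to the support of $w$ gives $\|w\|_1\le\|w'\|_1+\sqrt{s_*}\|w-w'\|$. Therefore

$$\ell_{\xi_{t,k}}(w)\le\ell_{\xi_{t,k}}(w')+2A\|w-w'\|,\qquad F_t(w)\le F_t(w')+2KA\|w-w'\|.\tag{7}$$

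### A. Proof of Theorem 1

*Upper bounds.* Consider one copy in Algorithm 2. Let $w_i=P_{\mu_i}(x_i)$, and let $G_i=\frac1K\sum_k\sum_t\ell_{\xi_{t,k}}$, where $t$ runs over the $i$th block of this copy.

Fix an agent. Let $\xi^j$ be its $j$th observation in the block, let $y^j$ be its summary after that observation, and let $p^j=P_{\mu_i}(y^j)$. Lemma 1(b) and (c) give $\|p^j-w_i\|\le2A\mu_ij$. Moreover, $p^j$ attains $V_{\mu_i}(y^{j-1}+\xi^j)=V_{\mu_i}(y^j)$. By (7),

$$V_{\mu_i}(y^j)\ge V_{\mu_i}(y^{j-1})+\ell_{\xi^j}(p^j)\ge V_{\mu_i}(y^{j-1})+\ell_{\xi^j}(w_i)-4A^2\mu_ij.$$

The error terms sum to at most $2A^2\mu_iB(B+1)\le3A^2B^2\mu_i$.

Now use concavity and Lemma 1 inductively up the tree. The potential of each message is at least the mean of $V_{\mu_i}(y_k)$ over its subtree. The function it represents is at most the mean of $\ell_{y_k}$. At the root, this yields

$$V_{\mu_i}(x_{i+1})\ge V_{\mu_i}(x_i)+G_i(w_i)-3A^2B^2\mu_i,\qquad \ell_{x_{i+1}}\le\ell_{x_i}+G_i.\tag{8}$$

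Suppose that the copy plays $n$ blocks. If the last one is incomplete, define $x_{n+1}$ from the observations up to time $T$. We sum (8), using $V_{\mu_{i+1}}\ge V_{\mu_i}$ and $V_{\mu_n}(x_{n+1})\le\sum_iG_i(u)+D^2/(2\mu_n)$. For every $u\in\mathcal W$,

$$\sum_{i=1}^n[G_i(w_i)-G_i(u)]\le\frac{D^2}{2\mu_n}+3A^2B^2\sum_{i=1}^n\mu_i\le\frac72ABD\sqrt n.$$

By convexity of the losses, $K$ times the left side bounds this copy's contribution to the regret against $u$. If $T\ge B$, the block counts of the two copies satisfy $\sqrt{n_1}+\sqrt{n_2}\le\sqrt{2\lceil T/B\rceil}\le2\sqrt{T/B}$. Hence

$$R_k(T)\le7KAD\sqrt{BT}\le10KAD\sqrt{\rho T}.$$

If $T<B$, the agents play zero, and $R_k(T)\le KADT$ gives the same bound.

For the upper bound in (4) with $s<s_*$, run Algorithm 2 internally and play $\Gamma_s(w_i)$. Lemma 2 bounds the additional cost.

*The linear lower bound.* Suppose that $\psi_s>0$, and let $j$ attain (3). Then $s+j<\kappa\le N$. Let $u$ equal $D/\sqrt{s+j}$ on the first $s+j$ coordinates and zero elsewhere. Give every agent the loss $A\|w-u\|$ in every round.

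An $s$-sparse $w$ vanishes on some $j$ of these coordinates. Let $v$ equal $\sqrt{(A^2-s\lambda^2)/j}$ on those $j$ coordinates, $\lambda$ on the other $s$, and zero elsewhere. Then $\|v\|=A$ and $\langle v,w\rangle\le\lambda\|w\|_1$. Thus

$$A\|w-u\|+\lambda\|w\|_1-\lambda\|u\|_1\ge\langle v,u\rangle-\lambda\|u\|_1=D\psi_s.$$

Every agent therefore has regret at least $KDT\psi_s$.

*The square-root lower bound.* Let $d=\lceil\rho/2\rceil$, and choose two agents at distance at least $\rho$. Every agent is at distance at least $d$ from one of them. So one of them, say $k$, has $K'\ge K/2$ agents at distance at least $d$.

Divide time into blocks of length $d$, the last possibly shorter. Denote their lengths by $d_i$, and draw independent uniform signs $\varepsilon_i$. Write $w^{(1)}$ for the first coordinate. In block $i$, the $K'$ distant agents receive the loss $(-\lambda+\varepsilon_i(A-\lambda))w^{(1)}$, and the others receive $-\lambda w^{(1)}$. Then

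$$F_t(w)=K\lambda\big(\|w\|_1-w^{(1)}\big)+K'(A-\lambda)\varepsilon_iw^{(1)}.$$

The sign $\varepsilon_i$ cannot reach agent $k$ during block $i$, so its expected cost is nonnegative. We compare with the better of $0$ and $(D,0,\ldots,0)$. Khintchine's inequality [21] gives $\mathbb E|\sum d_i\varepsilon_i|\ge(\frac12\sum d_i^2)^{1/2}\ge\frac12\sqrt{dT}$. Therefore

$$\mathbb ER_k(T)\ge\frac{K'(A-\lambda)D}{2}\,\mathbb E\Big|\sum_id_i\varepsilon_i\Big|\ge\frac{K(A-\lambda)D\sqrt{\rho T}}{12}.$$

Some fixed sign sequence attains at least this mean. □

### B. Proofs of Corollaries 1 and 2

Let $\tilde\lambda=A/\sqrt{s+1}>\lambda$, and let $\tilde F_t\ge F_t$ be the corresponding costs. The threshold for $\tilde\lambda$ is $s$. For $u\in\mathcal W$,

$$\tilde F_t\big((\lambda/\tilde\lambda)u\big)\le F_t(u)+KAD(1-\lambda/\tilde\lambda),$$

which gives the stated increase.

To compare this increase with $\psi_s$, let $d=\kappa-s>1$. Then $A-\lambda\sqrt{s+1}\le\lambda(d-1)/\sqrt\kappa$, while $\psi_s\ge\lambda(\sqrt{jd}-j)/\sqrt\kappa$ for every integer $1\le j\le d$. Take $j=\lceil d/4\rceil$. If $d\le4$, then $\sqrt{jd}-j=\sqrt d-1\ge(d-1)/3$. Otherwise $d/4\le j\le d/2$, so $\sqrt{jd}-j\ge d/5$. Together with (4), this proves Corollary 1.

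For Corollary 2, the analysis of Algorithm 2 uses the value of $s_*$ only through $\xi_{t,k}\in\mathcal K$ and $\lambda\sqrt{s_*}\le A$. Both remain true for $m-1\le s_*$.

If $s+1<m$, some $g\in\mathcal G$ has $\|g\|_{(s+1)}>(s+1)\lambda$. Averaging suitable permutations and sign changes of $g$ gives a member of $\mathcal G$ that equals $-\gamma<-\lambda$ on $s+1$ coordinates and zero elsewhere. Give all agents this linear loss. The best weights have cost $-KD(\gamma-\lambda)\sqrt{s+1}$ per round, whereas $s$-sparse weights have cost at least $-KD(\gamma-\lambda)\sqrt s$.

Finally, the maximum of $\|g\|_{(m)}$ on the $\ell_p$ ball is $Am^{1-1/p}$, which gives the last claim. □

### C. Proof of Theorem 2

*Average regret.* Fix $t$ and abbreviate $\mu=\mu_t$, $w_k=w_{t,k}$, and $p_k=P_\mu(x_{t+1,k})$. Let $\bar w$ be the mean of the $w_k$, and put

$$a^2=\sum_k\|p_k-\bar w\|^2,\qquad v^2=\sum_k\|w_k-\bar w\|^2.$$

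Lemma 1(b) and strong convexity of the objective defining $V_\mu$ give

$$V_\mu(x_{t+1,k})\ge\sum_jC_{jk}\Big[V_\mu(x_{t,j})+\frac{\|p_k-w_j\|^2}{2\mu}\Big]+\ell_{\xi_{t,k}}(p_k).\tag{9}$$

Since $C$ is doubly stochastic and the vectors $w_j-\bar w$ sum to zero,

$$\sum_{j,k}C_{jk}\|p_k-w_j\|^2\ge a^2+v^2-2\sigma av\ge\alpha(a^2+v^2).$$

By (7), replacing $p_k$ with $w_k$ in the last term of (9) costs at most $2A\sqrt K(a+v)$ in total over $k$. Also, $\frac1K\sum_{j,k}\|w_j-w_k\|\le\sqrt{2K}\,v$, so for $u\in\mathcal W$,

$$\frac1K\sum_kF_t(w_k)-F_t(u)\le\sum_k\big[\ell_{\xi_{t,k}}(w_k)-\ell_{\xi_{t,k}}(u)\big]+A\sqrt{2K}\,v.$$

The error terms combine to

$$A\sqrt K\big(2a+(2+\sqrt2)v\big)-\frac{\alpha(a^2+v^2)}{2\mu}\le\frac{8KA^2\mu}\alpha.$$

Lemma 1(a) gives $\sum_k\ell_{x_{T+1,k}}\le\sum_{t,k}\ell_{\xi_{t,k}}$. Telescoping as in Section IV-A, we obtain for any nonincreasing rates

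$$\frac1K\sum_kR_k(T)\le\frac{KD^2}{2\mu_T}+\frac{8KA^2}\alpha\sum_{t=1}^T\mu_t.\tag{10}$$

Substituting the stated rates proves the first claim.

*The variant.* Run Algorithm 1 internally with the constant rate $\mu=D/(22A\sqrt{LT})$, and divide time into blocks of length $L$. At the first round $t'$ of a block, set $o_k=w_{t',k}$. In each round of the block, update

$$o_k\leftarrow\Gamma_{s_*}\Big(\sum_jC_{jk}o_j\Big).$$

Agent $k$ plays the resulting vector throughout the next block. In the first block it plays zero, and for those rounds we put $t'=1$ below.

Since $\psi_{s_*}=0$, the map $\Gamma_{s_*}$ increases no $F_t$. Since $\sigma^L\le1/K$, every entry of $C^L$ is at most $2/K$. Convexity, (7), and Lemma 1(c) bound the cost of agent $k$ in round $t$ by

$$\sum_j(C^L)_{jk}F_t(w_{t',j})\le\frac1K\sum_iF_t(w_{t,i})+\frac{4A\mu}K\sum_{i,j}|x_{t',j}-x_{t,i}|,\tag{11}$$

where $t'$ is the start of the preceding block.

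*The total perturbation.* Write $x_{t+1,k}=\sum_jC_{jk}x_{t,j}+e_{t,k}$. We claim that

$$E\triangleq\sum_{t\le T}\sum_k|e_{t,k}|\le6KAT.\tag{12}$$

Consider one update. Let $q^\circ$ be the vector part of the average, let $q=q^\circ+g_{t,k}$, and let $I$ be the support of $S_\delta(q)$. Put $\beta=\|q^\circ_{I^c}\|_1$. The entries of $q_{I^c}$ have magnitude at most $\delta$, so $\|q_{I^c}\|^2\le\delta\beta+A\|q_{I^c}\|$. Hence $\|q_{I^c}\|\le A+\sqrt{\delta\beta}$, and

$$|e_{t,k}|\le2A+\sqrt{s_*}\,(\lambda+2\delta)+\sqrt{\delta\beta}.$$

The scalar parts of the summaries stay nonnegative, so $\sum\delta\le KT\lambda$ over all updates. Summing $\|S_\delta(q)\|_1\le\|q^\circ\|_1-\beta+A\sqrt{s_*}$ gives $\sum\beta\le KTA\sqrt{s_*}$. The Cauchy–Schwarz inequality and (2) now yield (12).

*Disagreement.* Let $\bar x_t$ be the mean summary, and let $\Delta_t=\sum_k|x_{t,k}-\bar x_t|$. Unrolling the recursion gives

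$$\Delta_t\le\sum_{l<t}\min\{2,\sqrt K\sigma^{t-1-l}\}\sum_j|e_{l,j}|.$$

Along any arithmetic progression of lags with difference $L$, these coefficients sum to at most $2+\sqrt K/(K-1)<4$. Thus $\sum_t\Delta_t\le4LE$. Since $\Delta_1=0$ and each other block start is used at most $L$ times, also $\sum_t\Delta_{t'}\le4LE$. Finally, $t-t'<2L$ gives $K\sum_t|\bar x_t-\bar x_{t'}|\le2LE$.

The last terms of (11) therefore sum to at most $40A\mu LE\le240KA^2\mu LT$. Using (10) and $8/\alpha\le12L$, we obtain

$$R_k(T)\le\frac{KD^2}{2\mu}+252KA^2\mu LT\le23KAD\sqrt{LT}.\qquad\square$$

### D. Proof of the Upper Bounds in Theorem 3

Summing magnitudes in (1) over the support of $w_{t+1,k}$ gives

$$\|w_{t+1,k}\|_1\le\sum_jC_{jk}\|w_{t,j}\|_1+\mu_t\big(A\sqrt{n_{t,k}}-\lambda n_{t,k}\big).$$

We sum over $t$ and $k$ and complete the square:

$$\sum_t\mu_t\sum_k\Big(\sqrt{n_{t,k}}-\frac{\sqrt\kappa}2\Big)^2\le\frac{K\kappa}4\sum_t\mu_t.$$

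Keeping one agent and applying Minkowski's inequality proves (5).

For (6), fix a coordinate that is nonzero in $w_{T+1,k}$. Let $a_t\in\mathbb R^K$ list the magnitudes of this coordinate in $w_{t,j}/\mu$ over the agents $j$. Let $\gamma_i\in\mathbb R^K$ list its magnitudes in $g_{T+1-i,j}$, with $\gamma_i=0$ for $i>T$. On the support of $a_{T+2-i}$,

$$a_{T+2-i}\le C^\top a_{T+1-i}+\gamma_i-\lambda\mathbf 1.\tag{13}$$

Let $\nu_1$ be the $k$th unit vector. Let $\nu_{i+1}$ be $C\nu_i$ restricted to the support of $a_{T+1-i}$, and put $M_i=\|\nu_i\|_1$. We pair (13) with $\nu_i$ and telescope, using $a_1=0$:

$$\lambda\sum_{i=1}^TM_i\le\sum_{i=1}^T\|\nu_i\|\,\|\gamma_i\|.\tag{14}$$

The masses $M_i$ are nonincreasing, so $\sum_i(2i-1)M_i^2\le(\sum_iM_i)^2$. Also, $\|\nu_i\|\le M_i$. Since $0\le\nu_{i+r}\le C^r\nu_i$ entrywise, $\|\nu_{i+r}\|^2\le(K^{-1}+\sigma^{2r})M_i^2$.

Split the right side of (14) at $i=r$, apply the Cauchy–Schwarz inequality to each part, and divide by $\sum_iM_i$. This gives

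$$\lambda\le\Big(\sum_{i=1}^r\frac{\|\gamma_i\|^2}{2i-1}\Big)^{1/2}+\Big((K^{-1}+\sigma^{2r})\sum_{i=1}^T\frac{\|\gamma_{i+r}\|^2}{2i-1}\Big)^{1/2}.$$

For each $i$, the sum of $\|\gamma_i\|^2$ over all coordinates is at most $KA^2$. Taking the Euclidean norm of this inequality over the $n_{T,k}$ active coordinates proves (6). □

### E. Proof of Lemma 1

(a) We have $\delta\le\|q\|_{(m)}/m\le b$. Each of the $m$ largest magnitudes decreases by exactly $\delta$, so

$$\|S_\delta(q)\|_{(m)}=\|q\|_{(m)}-m\delta\le m(b-\delta).$$

At most $m-1$ entries survive. Since $\|q-S_\delta(q)\|_\infty\le\delta$, we also have $\ell_{Q(x)}\le\ell_x$.

(b) Similarly, $\ell_x(u)\ge\langle S_b(q),u\rangle$, with equality when $u$ is a nonpositive multiple of $S_b(q)$. The point $P_\mu(x)$ is such a multiple, and it minimizes $\langle S_b(q),u\rangle+\|u\|^2/(2\mu)$ over $\mathcal W$. Hence it attains $V_\mu(x)$, and both $V_\mu(x)$ and $P_\mu(x)$ depend on $x$ only through $S_b(q)$. The identity $S_{b-\delta}\circ S_\delta=S_b$ gives the invariance and the sparsity.

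(c) Let $p=P_\mu(x)$ and $p'=P_\mu(x')$. Adding the two strong convexity inequalities gives

$$\frac{\|p-p'\|^2}\mu\le\langle q'-q,p-p'\rangle+(b'-b)\big(\|p\|_1-\|p'\|_1\big)\le|x-x'|\,\|p-p'\|.$$

The last step uses the sparsity of both points. □

### F. Proof of Lemma 2

Let $A_s=\sqrt{A^2-s\lambda^2}>0$. Let $\tau$ be the part of $w$ outside its $s$ largest magnitudes, and put $a=\|\tau\|_\infty$. If $\tau=0$, set $\Gamma_s(w)=w$. Otherwise, delete $\tau$ and reduce each remaining magnitude by

$$\theta=\min\{a,\ \lambda\|\tau\|/A_s\}.$$

This defines $\Gamma_s(w)\in\mathcal W$. With $c=w-\Gamma_s(w)$, we must show that $A\|c\|-\lambda\|c\|_1\le\psi_s\|w\|$.

If $\theta=a$, then $\|c\|^2=sa^2+\|\tau\|^2\ge\kappa a^2$. Hence $\|c\|_1\ge\|c\|^2/a\ge\sqrt\kappa\|c\|$, and the left side is nonpositive.

Otherwise, substitution gives $A\|c\|-\lambda\|c\|_1=A_s\|\tau\|-\lambda\|\tau\|_1$. By homogeneity, assume $a=1$. Put $h=\|\tau\|\ge1$, $j=\lfloor h^2\rfloor$, and $y=h^{-2}$. Then $\|w\|^2\ge s+h^2$.

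The squared entries of $\tau$ lie in $[0,1]$ and sum to $h^2$. The sum of their square roots is concave, so it is smallest at a vertex of this polytope. This gives $\|\tau\|_1\ge j+\sqrt{h^2-j}$. Therefore

$$\frac{A_sh-\lambda\|\tau\|_1-\psi_s\|w\|}h\le A_s-\lambda\big(j\sqrt y+\sqrt{1-jy}\big)-\psi_s\sqrt{1+sy}.$$

The right side is convex in $y$ on $[1/(j+1),1/j]$. At an endpoint $y=1/i$, it equals $A_s-\lambda\sqrt i-\psi_s\sqrt{(s+i)/i}$, which is nonpositive by (3). □

## V. Examples

We now prove the lower bounds in Theorem 3. In both examples the gradients have nonpositive entries, so the weights in (1) stay nonnegative.

### A. Stationary Scenario

Let agent 1 be the hub of a star. Set $C_{1j}=C_{j1}=1/K$ for all $j$, and $C_{jj}=1-1/K$ for each leaf $j$. Put $n=\lceil\kappa/4\rceil-1\ge1$ and $\gamma=A/\sqrt n>2\lambda$. Assign disjoint sets of $n$ coordinates to the leaves. The gradient of a leaf is $-\gamma$ on its own set and zero elsewhere. The hub has zero loss.

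For a coordinate owned by a leaf, the leaf's weight $y_t$ satisfies $y_{t+1}\ge(1-1/K)y_t+\mu_t(\gamma-\lambda)$. Since the rates are nonincreasing,

$$y_t\ge\mu_tK(\gamma-\lambda)\big(1-(1-1/K)^{t-1}\big).$$

The hub's next weight in this coordinate is at least $y_t/K-\mu_t\lambda$. This is positive whenever

$$t>1+K\ln\frac{\gamma-\lambda}{\gamma-2\lambda}.$$

From then on, the hub has $(K-1)n\ge\frac{\kappa-4}4(K-1)$ active weights. □

Since $\gamma\le\sqrt8\,\lambda$, the batch solution in this example is the zero vector for every $K\ge3$. Thus none of the hub's active weights belongs to it.

### B. Nonstationary Scenario

Give all agents the same losses. Their weights then coincide for every $C$.

Let $\beta=(\kappa-4)/2$. For the coordinates $n=0,\ldots,\lfloor\beta\ln T\rfloor$, put $j_n=\lfloor e^{n/\beta}\rfloor\le T$. Since $1-e^{-x}>x/(1+x)$ for $x>0$, we have $1-e^{-2/\beta}>4/\kappa$. We can therefore choose $\lambda'>\lambda$ with $4\lambda'^2/(1-e^{-2/\beta})\le A^2$.

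In round $T+1-i$, let coordinate $n$ of the gradient be $-2\lambda'i/(j_n+1)$ if $i\le j_n$, and zero otherwise. These losses are admissible, because the squared norm of the gradient is at most

$$4\lambda'^2i^2\sum_{n:\,e^{n/\beta}\ge i}e^{-2n/\beta}\le\frac{4\lambda'^2}{1-e^{-2/\beta}}\le A^2.$$

Coordinate $n$ of $w_{T+1,k}$ is at least

$$\sum_{i=1}^{j_n}\mu_{T+1-i}\Big(\frac{2\lambda'i}{j_n+1}-\lambda\Big)\ge(\lambda'-\lambda)\sum_{i=1}^{j_n}\mu_{T+1-i}>0.$$

Here we used Chebyshev's sum inequality, since both factors are nondecreasing in $i$. Hence $n_{T,k}\ge\beta\ln T$. □

Adding a projection to (1) does not remove this effect. The example can be confined to the last $J$ rounds, and the projection is then inactive if $A\sum_{t=T-J+1}^T\mu_t\le D$. For rates of order $t^{-1/2}$, this allows $J$ of order $\sqrt T$.

## VI. Conclusion

Under Assumptions 1–4, sublinear regret requires exactly $\lceil(A/\lambda)^2\rceil-1$ nonzero weights. The same budget suffices for each stored or transmitted vector. The DSS-ELM can exceed it by factors of order $K$ and $\ln T$, and saving unused shrinkage removes both factors.

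Two questions remain open. We do not know whether the exact coefficient $\psi_s$ can be attained below the threshold when the summaries are also $s$-sparse; Corollary 1 loses a factor of at most five. We also do not know whether sparse gossip alone can attain the accelerated dependence $\alpha^{-1/4}$ on symmetric networks.
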